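\documentclass[12pt]{article}
\usepackage{amssymb,mathtools,amsthm,geometry,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hs}{\mathrm{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lev}{lev}
\let\epsilon\varepsilon

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem*{main}{Main Theorem}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{The sample complexity of separated Gaussian mixtures\\ with unknown covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian mixture is separated if no two of its $k$ components are close to each other. The effect of separation on the number of samples needed to recover the components has mostly been studied for spherical Gaussians. We treat components that each have their own unknown covariance matrix. Suppose that the parameters are bounded and that any two components differ by $\Delta$ in mean or, in operator norm, in covariance. We prove that $d\epsilon^{-2}\exp\exp O(\sqrt{\log k\cdot\log(\Delta^{-1}\log k)})$ samples suffice for accuracy $\epsilon$ in every dimension $d$, and that the inner exponent is optimal up to a constant factor for $1/k\le\Delta\le1/\log k$. For constant separation in total variation and polylogarithmic dimension, the sample complexity is $\exp\exp\Theta(\sqrt{\log k\log\log k})$. The bounds previously known in that setting were quasi-polynomial from below and at least exponential in $k$ from above. The proof combines Gaussian smoothing of a rotated Fourier transform with a counting argument for symmetric matrices.
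\end{abstract}

\section{Introduction}

This paper is about the number of samples needed to recover the components of a Gaussian mixture, that is, of a distribution on $\R^d$ of the form
\begin{align*}
P_G=\sum_{j=1}^k w_j\,\cN(\mu_j,\Sigma_j),\qquad G=\sum_{j=1}^k w_j\,\delta_{(\mu_j,\Sigma_j)}.
\end{align*}
The weights, means and covariances are all unknown, and the goal is to estimate the mixing measure $G$.

Estimating the density of $P_G$ takes only $\tilde O(kd^2/\epsilon^2)$ samples \cite{ashtiani}. Estimating $G$ is much harder, because very different mixing measures can have almost the same density. Polynomially many samples suffice for fixed $k$ \cite{belkin,moitra}, but the dependence on $k$ is exponential in the worst case \cite{moitra}, and the minimax rate for fixed $k$ and $d$ is $n^{-1/(8k-4)}$ \cite{zhang}. The hard instances behind these facts have components that nearly coincide. It is therefore natural to ask what happens when the components are kept apart.

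There is a detailed answer for spherical components \cite{regev,liu,qiao}. Qiao et al.\ \cite[\S1.1]{qiao} name the extension to general Gaussians as an open direction. We determine the sample complexity for general Gaussians, up to a constant factor in its second logarithm. Here is a simplified version of the result.

\begin{main}[simplified]
Suppose that $|\mu_j|\le1$ and $\Sigma_j\preceq I$ for all $j$, and that $\max\{|\mu_j-\mu_l|,\|\Sigma_j-\Sigma_l\|\}\ge\Delta$ for $j\ne l$, where $1/k\le\Delta\le1/\log k$. Then $G$ can be estimated to accuracy $\epsilon$ from
\begin{align*}
\frac{d}{\epsilon^2}\,\exp\exp\Bigl(C\sqrt{\log k\cdot\log(1/\Delta)}\Bigr)
\end{align*}
samples. Conversely, in dimension $d\ge\sqrt{\log k}$, accuracy $\Delta/10$ requires at least $\exp\exp\bigl(c\sqrt{\log k\cdot\log(1/\Delta)}\bigr)$ samples.
\end{main}

For $\Delta=k^{-o(1)}$ the upper bound is $\exp(k^{o(1)})$ in its dependence on $k$. The lower bound exceeds every quasi-polynomial in $k$. The closest earlier results that we know of are those of \cite{moitra} and \cite{regev,qiao}.

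Moitra and Valiant \cite{moitra}, like Belkin and Sinha \cite{belkin}, allow arbitrary covariances. Their sample bounds are at least exponential in $k$ even at constant separation, whereas the exponential lower bound in \cite{moitra} uses a separation that is polynomially small in $k$. Our theorem shows that, for bounded parameters, $\exp(k^{\Omega(1)})$ samples are needed only at such small separations.

Regev and Vijayaraghavan \cite{regev} show that unit spherical components can be recovered from polynomially many samples when the means are $C\sqrt{\log k}$ apart, and not when they are $o(\sqrt{\log k})$ apart. Qiao et al.\ \cite{qiao} locate the corresponding threshold in low dimension. At constant separation, the lower bounds in these papers are at most quasi-polynomial. We adapt the pigeonhole argument of \cite{regev} to covariance matrices and get a far larger bound. Most of our work goes into showing that this bound is attained.

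Two other lines of work are related. Algorithms that cluster non-spherical mixtures \cite{bakshi} require the overlap between components to tend to zero as $k$ grows, while we allow components that overlap almost completely. The role of separation in convergence rates for finite mixtures is also studied in \cite{nguyen}.

Our result concerns samples only, and we make no claim about running time; see \cite{dks} for computational obstacles. We also leave open the sharp bound in fixed dimension, and the sharp bound under total variation separation when $d$ is more than polylogarithmic in $k$. The longer proofs are in the appendix.

\subsection*{Conventions}

\begin{itemize}
\item $c$ and $C$ are positive absolute constants that may change from line to line.
\item $k$ is larger than a suitable absolute constant. Logarithms are natural.
\item $|\cdot|$ is the Euclidean norm, or the cardinality of a set.
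\item $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.
\item A set of matrices is \emph{$\Delta$-separated} if $\|A-A'\|\ge\Delta$ for any two of its members.
\item For a subspace $U\subset\R^d$, $\Pi_U$ is the orthogonal projection onto $U$ and $\gamma_U=\cN(0,\Pi_U)$.
\item A \emph{top eigenvector} is a unit eigenvector whose eigenvalue has the largest modulus.
\item $\omega=e^{i\pi/4}$, so that $\omega^2=i$.
\end{itemize}

\section{Bird's-eye overview}

We have to show that two separated mixtures that are close as distributions have close parameters. Write their difference as $\sum_l c_l\,\cN(\mu_l,\Sigma_l)$. The argument has four steps.

First, we evaluate the Laplace transform at $\omega u$ with $u$ real. The $l$th component contributes $c_l\exp(\omega\ip{\mu_l}{u}+\frac i2\ip{u}{\Sigma_lu})$. The modulus of this term does not depend on $\Sigma_l$. By taking $u$ large and in a suitable direction, we can thus discard all components except for a group with nearly equal means. Within that group the covariances are separated.

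Second, we average over a Gaussian perturbation of $u$. This keeps a chosen component $j$ and suppresses every component $l$ for which the vector $(\Sigma_l-\Sigma_j)u$ is long.

Third, we look for a direction $x$ such that $(\Sigma_l-\Sigma_j)x$ is not too short for any $l\ne j$. A random direction and a union bound give length about $1/k$, which leads to a sample size exponential in $k$. We get length $\exp(-\tilde O(\sqrt{\log k}))$ by removing the components in a small number of rounds and comparing $j$ only with those that remain. The square root comes from symmetry: a symmetric matrix of rank $r$ has only $O(r^2)$ degrees of freedom once its range is known.

Lastly, we combine the rounds. Since there are few of them, the errors grow slowly enough.

The lower bound comes from a similar count. In dimension $d$ there are $\Delta^{-\Omega(d^2)}$ separated covariance matrices, but only about $M^d$ moments of degree at most $M$.

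\section{Main result and proof}

We begin with the model and the distances.

\begin{defn}
Let $\Theta=\{(\mu,\Sigma):\mu\in\R^d,\ |\mu|\le1,\ 0\prec\Sigma\preceq I\}$, with the metric
\begin{align*}
\rho\bigl((\mu,\Sigma),(\mu',\Sigma')\bigr)=\max\{|\mu-\mu'|,\|\Sigma-\Sigma'\|\}.
\end{align*}
Let $\cG(k,\Delta,d)$ be the set of probability measures on $\Theta$ that are supported on at most $k$ points at mutual distance at least $\Delta$. We write $\cW_1$ for the Wasserstein distance with cost $\rho$.
\end{defn}

Any bounded set of parameters can be brought into $\Theta$ by rescaling the data. We impose no positive lower bound on the weights or on the eigenvalues.

\begin{defn}
The \emph{half-space distance} $\Hs(P,P')$ is the supremum of $|P(E)-P'(E)|$ over all closed half-spaces $E\subset\R^d$. It is at most the total variation distance $\TV(P,P')$.
\end{defn}

\begin{main}
Let $1/k\le\Delta\le1/9$.
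\begin{enumerate}
\item[(i)] For every $d$ and all $G,G'\in\cG(k,\Delta,d)$,
\begin{align}\label{eq:inverse}
\cW_1(G,G')\le\exp\exp\Bigl(C\sqrt{\log k\cdot\log(\Delta^{-1}\log k)}\Bigr)\,\Hs(P_G,P_{G'}).
\end{align}
Consequently, there is an estimator $\hat G$ that satisfies $\cW_1(\hat G,G)\le\epsilon$ with probability at least $0.9$, for every $G\in\cG(k,\Delta,d)$, whenever it is given
\begin{align*}
n\ge\frac d{\epsilon^2}\exp\exp\Bigl(C\sqrt{\log k\cdot\log(\Delta^{-1}\log k)}\Bigr)
\end{align*}
independent samples from $P_G$.
\item[(ii)] If $d\ge6\sqrt{\log k/\log(1/\Delta)}$, then every estimator that satisfies $\cW_1(\hat G,G)\le\Delta/10$ with probability at least $2/3$ for all $G\in\cG(k,\Delta,d)$ needs
\begin{align*}
n\ge\exp\exp\Bigl(c\sqrt{\log k\cdot\log(1/\Delta)}\Bigr).
\end{align*}
This holds even if all weights are $1/k$, all means are $0$, and $I/3\preceq\Sigma_j\preceq I$.
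\end{enumerate}
\end{main}

The inner exponents agree up to a constant factor when $\Delta\le1/\log k$, and up to a factor $O(\sqrt{\log\log k})$ otherwise. If separation is measured in total variation, they agree at constant separation as well.

\begin{cor}
Fix $a\ge1$ and $0<\tau<1$. Let $k$ be large in terms of $a$ and $\tau$, and let $\sqrt{\log k}\le d\le(\log k)^a$. Consider uniform mixtures of $k$ Gaussians with $|\mu_j|\le(\log k)^a$ and $I\preceq\Sigma_j\preceq(\log k)^aI$, any two of which are at total variation distance at least $\tau$. The number of samples necessary and sufficient to recover all components, up to a permutation, to total variation distance $\tau/3$ with probability $2/3$ is
\begin{align*}
\exp\exp\Theta_{a,\tau}\bigl(\sqrt{\log k\,\log\log k}\bigr).
\end{align*}
\end{cor}

The corollary is proved in Appendix \ref{app:cor}.

\subsection{Proof of the Main Theorem}

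Fix a sufficiently large absolute constant $C_0$ and set
\begin{align*}
\delta=\Bigl(\frac{\Delta}{C_0\log k}\Bigr)^8,\qquad\Lambda=\log(1/\delta),\qquad S=\sqrt{\Lambda\log k}.
\end{align*}
Since $\Delta\ge1/k$, we have $\Lambda\le CS$. We will prove \eqref{eq:inverse} with the factor $\exp(e^{CS})$.

We start with the two facts about matrices. The first says that a separated set is small if its members act on a random vector in only a few different ways.

\begin{lem}\label{lem:count}
Let $1\le p\le\log k$ be an integer and $N=\delta^{-p}$. Let $\cA$ be a finite $\Delta$-separated set of symmetric matrices with $0\preceq A\preceq I$. Suppose that for every subspace $U$ with $\dim U\le N^3$ the following holds with probability at least $1-2\delta$ over $y\sim\gamma_U$: the set $\cA$ splits into at most $N$ classes, within each of which $|\Pi_U(A-A')y|\le8\delta$. Then $|\cA|\le\delta^{-75p^2}$.
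\end{lem}
\begin{proof}
After passing to a subset, the differences have approximate rank $O(p)$. Their ranges can then be read off from $O(p)$ random vectors, as in the range finder of \cite{halko}, and symmetry leaves $O(p^2)$ free parameters. The full proof is in the appendix.
\end{proof}

Lemma \ref{lem:count} is in the spirit of Talagrand's entropy bounds for Gaussian chaos \cite{talagrand}. It is also related to the theorem of Amsel et al.\ \cite{amsel} that a matrix can be approximated from a family of size $k$ using $\tilde O(\sqrt{\log k})$ matrix-vector products. We need to distinguish a matrix using a \emph{single} vector, at the price of higher precision. The next lemma does this. It removes matrices in rounds, as is done with concepts in recursive teaching \cite{zilles}.

\begin{lem}\label{lem:peel}
There is a number $Q\le e^{CS}$, depending only on $k$ and $\Delta$, with the following property. Let $(A_j)_{j\in J}$, with $|J|\le2k$ and $0\preceq A_j\preceq I$, be a union of two $\Delta$-separated families. Let $x_0\in\R^d$ and $0<\eta\le1$. Then every $j\in J$ can be assigned an integer $1\le\lev(j)\le Q$, a subspace $W_j$ with $\dim W_j\le Q$, and a vector $x_j$ with $|x_j-x_0|\le\eta$, so that
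\begin{align*}
|\Pi_{W_j}(A_l-A_j)x_j|\ge\eta/Q\quad\text{whenever }\lev(l)\ge\lev(j)\text{ and }\|A_l-A_j\|\ge\Delta/2.
\end{align*}
\end{lem}
\begin{proof}
We build $x_j$ by adding ever smaller perturbations to $x_0$. Lemma \ref{lem:count} shows that each perturbation greatly reduces the number of matrices that can be confused with $A_j$, for all but a few $j$. Those few are postponed to later rounds. The full proof is in the appendix.
\end{proof}

Now fix $G,G'\in\cG(k,\Delta,d)$. Index their atoms $\theta_l=(\mu_l,\Sigma_l)$ by the disjoint union $\cI$ of the two index sets, so that $|\cI|\le2k$. Let $w_l>0$ be the weight of $\theta_l$. Put $c_l=w_l$ for atoms of $G$ and $c_l=-w_l$ for atoms of $G'$.

Call distinct indices $j,j'$ \emph{partners} if $\rho(\theta_j,\theta_{j'})<\Delta/2$. Partners come from different mixtures, and every index has at most one. Thus $\cI$ splits into \emph{blocks}, each of which is a pair of partners or an index without a partner. Define
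\begin{align*}
D_j=\begin{cases}\min\{w_j,\ w_j\rho(\theta_j,\theta_{j'})+|w_j-w_{j'}|\}&\text{if $j$ has a partner $j'$,}\\ w_j&\text{otherwise,}\end{cases}
\qquad D=\max_{j\in\cI}D_j.
\end{align*}

\begin{lem}\label{lem:block}
We have $\cW_1(G,G')\le6kD$. Moreover, let $h:\Theta\to\mathbb C$ and $0<r\le1$. Let $[h]_l$ be an upper bound for both $|h|$ and the Lipschitz constant of $h$ on $\{\theta\in\Theta:\rho(\theta,\theta_l)\le r\}$. Then every block $\beta$ satisfies
\begin{align*}
\Bigl|\sum_{l\in\beta}c_lh(\theta_l)\Bigr|\le\frac1r\sum_{l\in\beta}D_l[h]_l.
\end{align*}
\end{lem}
\begin{proof}
If $j,j'$ are partners and $w_j\ge w_{j'}$, then both $w_j\rho(\theta_j,\theta_{j'})$ and $w_j-w_{j'}$ are at most $D_j$. Transport mass $w_{j'}$ between each such pair. The remaining mass is at most $\sum_lD_l$, and $\Theta$ has diameter $2$. Hence $\cW_1(G,G')\le3\sum_lD_l\le6kD$.

The second claim is clear if $D_l\ge rw_l$ for all $l\in\beta$. Otherwise some $l\in\beta$ has a partner $l'$ with $D_l=w_l\rho(\theta_l,\theta_{l'})+|w_l-w_{l'}|<rw_l$. Then $\rho(\theta_l,\theta_{l'})<r$, and the left side is at most $w_l|h(\theta_l)-h(\theta_{l'})|+|w_l-w_{l'}||h(\theta_{l'})|\le D_l[h]_l$.
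\end{proof}

It therefore suffices to bound $D$. We use the transform
\begin{align*}
F(u)=\int e^{\omega\ip ux}\,d(P_G-P_{G'})(x)=\sum_{l\in\cI}c_l\exp\Bigl(\omega\ip{\mu_l}u+\frac i2\ip u{\Sigma_lu}\Bigr),\qquad u\in\R^d.
\end{align*}
A rotation of this kind was used in one dimension by Jin, Peng and Wang \cite{jin} to estimate null parameters in multiple testing. For a number $b\ge2$, to be chosen at the end, let
\begin{align*}
\mathcal E=e^{b^2}\,\Hs(P_G,P_{G'})+kDe^{-b^2/30}.
\end{align*}

\begin{lem}\label{lem:transform}
For all $u\in\R^d$ we have $|F(u)|\le Ce^{0.45|u|^2}\mathcal E$.
\end{lem}
\begin{proof}
We integrate by parts along the direction of $u$, and use the half-space distance on $[-b,b]$ and Lemma \ref{lem:block} outside it. The computation is in the appendix.
\end{proof}

Next we single out one component by averaging over Gaussian frequencies, as was done for location parameters in \cite{huang,qiao}. Given $j\in\cI$, a subspace $W$ and $u\in W$, define
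\begin{align*}
\Psi_u(\mu,\Sigma)=\E_{g\sim\gamma_W}\exp\Bigl(\omega\ip{\mu-\mu_j}{u+g}+\frac i2\ip{u+g}{(\Sigma-\Sigma_j)(u+g)}\Bigr).
\end{align*}

\begin{lem}\label{lem:window}
Let $R\ge1$, $\dim W\le R$, and $u\in W$ with $|u|\le4R$.
\begin{enumerate}
\item[(a)] $\bigl|\sum_{l\in\cI}c_l\Psi_u(\theta_l)\bigr|\le e^{CR^2}\mathcal E$.
\item[(b)] $\Psi_u=e^{L_u}$ for a $CR^2$-Lipschitz function $L_u:\Theta\to\mathbb C$, and
\begin{align*}
|\Psi_u(\mu,\Sigma)|\le\exp\Bigl(10+\frac{\ip{\mu-\mu_j}u}{\sqrt2}-\frac{|\Pi_W(\Sigma-\Sigma_j)u|^2}8\Bigr).
\end{align*}
\item[(c)] Let $\beta$ be the block of $j$, and let $u_0\in W$ with $|u_0|\le3R$. If $j$ has a partner $j'$, assume that $W$ contains $\mu_{j'}-\mu_j$ and a top eigenvector of $\Sigma_{j'}-\Sigma_j$. Then
\begin{align*}
D_j\le CR^2\sup_{u\in W,\ |u-u_0|\le1}\Bigl|\sum_{l\in\beta}c_l\Psi_u(\theta_l)\Bigr|.
\end{align*}
\end{enumerate}
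\end{lem}
\begin{proof}
Part (a) is an average of Lemma \ref{lem:transform}. Parts (b) and (c) follow from an explicit formula for the Gaussian integral, which is given in the appendix.
\end{proof}

We can now prove part (i). Take $Q$ from Lemma \ref{lem:peel}. That lemma remains true when $Q$ is increased, so we may assume that $Q$ exceeds $\log k$, $1/\Delta$ and a large absolute constant, while still $Q\le e^{CS}$. Set
\begin{align*}
R=Q^{11},\qquad\eta=Q^{-4}.
\end{align*}
Let $j_*$ maximize $D_le^{R|\mu_l|^2/2}$ over $l\in\cI$. Put $x_0=\mu_{j_*}$, $D_*=D_{j_*}$ and $a_l=D_le^{R\ip{\mu_l-x_0}{x_0}}$. The choice of $j_*$ gives
\begin{align}\label{eq:tilt}
a_{j_*}=D_*,\qquad a_l\le D_*e^{-R|\mu_l-x_0|^2/2},\qquad D\le e^{R/2}D_*.
\end{align}
Let $J=\{l\in\cI:|\mu_l-x_0|\le\Delta/5\}$. Any two means indexed by $J$ are less than $\Delta/2$ apart. So within $J$ the covariances of each mixture are $\Delta$-separated, and distinct indices that are not partners have covariances at least $\Delta/2$ apart. Apply Lemma \ref{lem:peel} to $(\Sigma_j)_{j\in J}$, $x_0$ and $\eta$.

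Fix $j\in J$ and let $\beta$ be its block. Let $W$ be spanned by $W_j$, $x_j$ and, if $j$ has a partner, the two vectors required in Lemma \ref{lem:window}(c). Let $u_0=\sqrt2Rx_j$. Then $\dim W\le R$ and $|u_0|\le3R$. Take any $u\in W$ with $|u-u_0|\le1$.

Let $l\notin\beta$, and let $(\mu,\Sigma)\in\Theta$ be within distance $1/R$ of $\theta_l$. Then
\begin{align*}
\ip{\mu-\mu_j}u/\sqrt2\le R\ip{\mu_l-\mu_j}{x_0}+2R\eta+C.
\end{align*}
If in addition $l\in J$ and $\lev(l)\ge\lev(j)$, then
\begin{align*}
|\Pi_W(\Sigma-\Sigma_j)u|\ge\sqrt2R\eta/Q-5\ge Q^6.
\end{align*}
Put $\chi_l=e^{-Q^{12}/8}$ in this case and $\chi_l=1$ otherwise. By Lemma \ref{lem:window}(b), we may use Lemma \ref{lem:block} with $r=1/R$ and
\begin{align*}
[\Psi_u]_l=CR^2e^{2R\eta}e^{R\ip{\mu_l-\mu_j}{x_0}}\chi_l.
\end{align*}
The sum over $\beta$ in Lemma \ref{lem:window}(c) is the full sum in Lemma \ref{lem:window}(a) minus the sums over the other blocks. Bounding these and multiplying by $e^{R\ip{\mu_j-x_0}{x_0}}\le e^{2R}$, we obtain
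\begin{align}\label{eq:onestep}
a_j\le e^{CR^2}\mathcal E+CR^5e^{2R\eta}\sum_{l\notin\beta}\chi_la_l.
\end{align}

If $l\notin J$, then \eqref{eq:tilt} gives $a_l\le D_*e^{-R\Delta^2/50}\le D_*e^{-Q^9/50}$. If $l\in J\setminus\beta$ and $\lev(l)\ge\lev(j)$, then $\chi_la_l$ obeys the same bound. Let $m_t=\max\{a_l:l\in J,\ \lev(l)\le t\}$, with $m_0=0$, and let $\Gamma=e^{3Q^7}$. Since $2k\cdot CR^5e^{2R\eta}\le\Gamma$, inequality \eqref{eq:onestep} yields
\begin{align*}
m_t\le\Gamma m_{t-1}+e^{CR^2}\mathcal E+\Gamma e^{-Q^9/50}D_*.
\end{align*}
There are at most $Q$ levels and $j_*\in J$, so
\begin{align*}
D_*\le\Gamma^Q\bigl(e^{CR^2}\mathcal E+\Gamma e^{-Q^9/50}D_*\bigr).
\end{align*}
Here $\Gamma^{Q+1}e^{-Q^9/50}\le e^{6Q^8-Q^9/50}\le1/2$. Together with \eqref{eq:tilt} this gives
\begin{align*}
D\le e^{C_1R^2}\mathcal E=e^{C_1R^2+b^2}\,\Hs(P_G,P_{G'})+ke^{C_1R^2-b^2/30}D
\end{align*}
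for an absolute constant $C_1$. Choose $b=CR$ so that the coefficient of $D$ on the right is at most $1/2$. Then $D\le\exp(CQ^{22})\,\Hs(P_G,P_{G'})$, and Lemma \ref{lem:block} gives \eqref{eq:inverse}.

For the estimator, let $P_n$ be the empirical distribution. Let $\hat G$ minimize $\Hs(P_n,P_{\hat G})$, up to an additive $n^{-1/2}$, over $\cG(k,\Delta,d)$ or over any subset known to contain $G$. Half-spaces have VC dimension $d+1$, so $\E\,\Hs(P_n,P_G)\le C\sqrt{d/n}$ \cite[Thm 8.3.23]{vershynin}. By the triangle inequality and Markov's inequality, $\Hs(P_{\hat G},P_G)\le C\sqrt{d/n}$ with probability at least $0.9$. Applying \eqref{eq:inverse} completes the proof of (i).

\begin{rem}
Suppose that in each mixture the means alone are $\Delta$ apart. Then $|J|\le2$, and only the base case in the proof of Lemma \ref{lem:peel} is needed, so that $Q=\delta^{-C}$ suffices. The factor in \eqref{eq:inverse} improves to $\exp((\Delta^{-1}\log k)^C)$, whatever the covariances are.
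\end{rem}

Part (ii) rests on one more lemma.

\begin{lem}\label{lem:lower}
Let $\cA$ be a set of $2k$ symmetric $m\times m$ matrices of norm at most $1/2$. Let $M=\lfloor k^{1/(m+1)}/30\rfloor$ and suppose that $M\ge m$. Then there are subsets $\cA_1,\cA_2\subset\cA$ of size $k$ with $|\cA_1\setminus\cA_2|\ge k/4$ and
\begin{align*}
\TV\Bigl(\frac1k\sum_{A\in\cA_1}\cN(0,I+A),\ \frac1k\sum_{A\in\cA_2}\cN(0,I+A)\Bigr)\le2^{1-M/4}.
\end{align*}
\end{lem}
\begin{proof}
As in \cite{regev}, there are more mixtures than distinguishable vectors of low-degree moments. The count is in the appendix.
\end{proof}

Take $m=\lceil2\sqrt{\log(2k)/\log(1/\Delta)}\rceil$, so that $m+1\le6\sqrt{\log k/\log(1/\Delta)}$. By comparing volumes, the symmetric $m\times m$ matrices of norm at most $1/2$ contain a $(3\Delta/2)$-separated set of size at least
\begin{align*}
(3\Delta)^{-m(m+1)/2}\ge\Delta^{-m^2/4}\ge2k.
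\end{align*}
For large $k$ we have $M\ge\exp(\frac17\sqrt{\log k\log(1/\Delta)})\ge m$. Apply Lemma \ref{lem:lower}, multiply all covariances by $2/3$, and append $d-m$ independent standard normal coordinates. This produces $G,G'\in\cG(k,\Delta,d)$ of the form stated in (ii), with $\cW_1(G,G')\ge\Delta/4$ and $\TV(P_G,P_{G'})\le2^{1-M/4}$. An estimator as in (ii) tells them apart with probability $2/3$, which forces $n2^{1-M/4}\ge1/3$. This proves (ii). \qed

\appendix

\section{Proofs of the lemmas}

This appendix contains the arguments that were only outlined above. We repeatedly use that $\delta^{1/8}=\Delta/(C_0\log k)$ with $C_0$ large, and that $\Pr\{|Z+z|\le t\}\le t$ for a standard normal $Z$ and all $z\in\R$.

\begin{proof}[Proof of Lemma \ref{lem:count}]
Say that $A$ and $A'$ \emph{collide} if $|\Pi_U(A-A')y|\le8\delta$. If $\dim U\le N^3$, then among any $\lfloor N\rfloor+1$ members of $\cA$ some pair collides with probability greater than $1/2$. There are at most $2N^2$ such pairs.

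\emph{Step 1: low rank in operator norm.} Call $A,A'$ far if $A-A'$ has at least $12p$ eigenvalues of modulus at least $\sqrt\delta$. Suppose that $\lfloor N\rfloor+1$ members are pairwise far. Let $U$ be spanned by $12p$ corresponding orthonormal eigenvectors for each pair, so $\dim U\le24pN^2\le N^3$. A given pair collides with probability at most $(8\sqrt\delta)^{12p}\le\delta^{3p}=N^{-3}$. The union bound gives a contradiction.

So a maximal pairwise far subset has at most $N$ members. Hence there are $A_0\in\cA$ and $\cA'\subset\cA$ with $|\cA'|\ge|\cA|/N$ such that no member of $\cA'$ is far from $A_0$. For $B\in\cA'-A_0$, let $V_B$ be the span of the eigenvectors whose eigenvalues have modulus at least $\sqrt\delta$. Then $\dim V_B<12p$, and $|Bu|\le\sqrt\delta$ for unit vectors $u\perp V_B$.

\emph{Step 2: a common subspace.} For as long as possible, choose $B_1,B_2,\ldots\in\cA'-A_0$ and unit vectors $u_q\perp V_{B_1}+\dots+V_{B_{q-1}}$ with $|B_qu_q|\ge\Delta/8$. Suppose that this goes on for $m=\lceil4N\rceil$ steps. Let $U$ be spanned by the $2m$ vectors $u_q$ and $B_qu_q$, and let $y\sim\gamma_U$. Call $q$ good if
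\begin{align*}
|\ip{u_q}{B_qy}|\ge\Delta/80\qquad\text{and}\qquad|\ip{u_q}{B_hy}|\le\delta^{1/4}\text{ for all }h<q.
\end{align*}
The first inner product has standard deviation at least $\Delta/8$, and the others have standard deviation at most $\sqrt\delta$. So $q$ fails to be good with probability at most $0.1+2m\exp(-1/(2\sqrt\delta))\le0.2$, where we used $\log N\le\Lambda\log k$. With probability at least $0.6$, more than $m/2>N$ indices are good. But no two good indices collide, because $\Delta/80-\delta^{1/4}>8\delta$. This contradicts the hypothesis.

So the process stops earlier. From now on let $U$ be the sum of the chosen spaces $V_{B_q}$. Then $\dim U\le60pN\le N^3$, and $\|B(I-\Pi_U)\|\le\Delta/8$ for all $B\in\cA'-A_0$. By symmetry, $\|B-\Pi_UB\Pi_U\|\le\Delta/4$. The compressions $\bar A=\Pi_UA\Pi_U$, for $A\in\cA'$, are therefore $(\Delta/2)$-separated. For $y\in U$ we have $\Pi_UAy=\bar Ay$.

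\emph{Step 3: low rank in Frobenius norm.} For a symmetric operator $B$ on $U$,
\begin{align*}
\Pr\{|By|\le8\delta\}\le e^{32}\,\E\exp\bigl(-|By|^2/(2\delta^2)\bigr)=e^{32}\det(I+B^2/\delta^2)^{-1/2}.
\end{align*}
Repeat Step 1 with this fixed $U$, now calling two compressions far if the determinant for their difference exceeds $N^6$. Since $2N^2e^{32}N^{-3}<1/2$, we find $A_1\in\cA'$ and a set $\mathcal B$ of at least $|\cA|/N^2$ differences $B=\bar A-\bar A_1$ whose eigenvalues $\lambda$ satisfy
\begin{align*}
\sum_\lambda\log(1+\lambda^2/\delta^2)\le6p\Lambda.
\end{align*}
An eigenvalue with $\lambda^2\ge\delta$ contributes at least $\Lambda$ to this sum. By concavity, any other eigenvalue contributes at least $\Lambda\lambda^2/\delta$. Thus $B=B'+E$ with $B'$ symmetric, $\operatorname{rank}B'\le6p$ and $\|E\|_F^2\le6p\delta$.

\emph{Step 4: counting.} Let $t=6p+2$, and let $Y$ have $t$ independent columns with law $\gamma_U$. With probability at least $1-2t\delta$, the splitting in the hypothesis exists for every column. Picking one representative per class and column then gives a list of at most $N^t$ matrices $V$, each with $t$ columns, such that every $B\in\mathcal B$ satisfies $\|BY-V\|_F\le8\delta\sqrt t$ for some $V$ in the list.

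Fix $B\in\mathcal B$ and let $r=\operatorname{rank}B'$. Let the columns of $O$ be an orthonormal basis for the range of $B'$. Then $\Omega=O^\top Y$ is an $r\times t$ standard Gaussian matrix, and $B'=B'Y\Omega^\dagger O^\top$. The mean of the inverse Wishart distribution gives $\E\|\Omega^\dagger\|_F^2=r/(t-r-1)\le6p$; see \cite[Prop.\ 10.1]{halko}. Also $\E\|EY\|_F^2\le6pt\delta$. So with probability at least $0.8-2t\delta\ge1/2$ the list exists, $\|\Omega^\dagger\|_F^2\le60p$, and $\|EY\|_F^2\le60pt\delta$. In that event, if $\Pi$ projects onto the column space of the matrix $V$ that belongs to $B$, then
\begin{align*}
\|(I-\Pi)B\|\le\bigl(\|BY-V\|_F+\|EY\|_F\bigr)\|\Omega^\dagger\|_F+\|E\|_F\le Cp^{3/2}\sqrt\delta\le\Delta/16.
\end{align*}
By symmetry, $\|B-\Pi B\Pi\|\le\Delta/8$.

Fix a $Y$ for which this happens for at least half of $\mathcal B$. The matrices $\Pi B\Pi$ that belong to the same $V$ are $(\Delta/4)$-separated, and they lie in the unit ball of a normed space of dimension at most $t^2$. There are at most $(1+8/\Delta)^{t^2}\le\delta^{-t^2}$ of them. Altogether, $|\cA|\le2N^{t+2}\delta^{-t^2}\le\delta^{-75p^2}$.
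\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:peel}]
Define
\begin{align*}
\kappa_0=100,\qquad p_s=\lfloor\sqrt{\kappa_{s-1}}/10\rfloor,\qquad\kappa_s=\kappa_{s-1}+p_s/2,\qquad K_s=\delta^{-\kappa_s}.
\end{align*}
Let $s_*$ be the first $s\ge0$ with $K_s\ge2k$. Since $p_s\ge\sqrt{\kappa_{s-1}}/20$, we have $\sqrt{\kappa_s}\ge\sqrt{\kappa_{s-1}}+1/100$. Moreover $\kappa_{s-1}<\log(2k)/\Lambda$ for $1\le s\le s_*$. It follows that $s_*\Lambda\le CS$, and that $1\le p_s\le\log k$ and $p_s\Lambda\le CS$ for these $s$.

Let $n_1$ be the largest of $K_0$ and the numbers $\delta^{-3p_s}$ for $1\le s\le s_*$. Set
\begin{align*}
Q=(s_*+1)\,n_1\,\delta^{-2s_*-102}\le e^{CS},\qquad\eta_s=\frac{\eta\,\delta^{2(s_*-s)}}{(s_*+1)n_1}.
\end{align*}
For $-1\le s\le s_*$, an \emph{$s$-probe} is a pair $(W,x)$ of a subspace and a vector with
\begin{align*}
\dim W\le(s_*-s)n_1,\qquad|x-x_0|\le\frac{s_*-s}{s_*+1}\,\eta.
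\end{align*}
A probe defines the pseudometric $|\Pi_W(A_l-A_j)x|$ on $J$. Distances and closed balls below refer to such pseudometrics. Every $s$-probe with $s\ge0$ is also an $(s-1)$-probe.

Say that $j$ is \emph{exposed} in $J'\subset J$ if some $(-1)$-probe puts $j$ at distance at least $\eta/Q$ from every $l\in J'$ with $\|A_l-A_j\|\ge\Delta/2$. Let $J_0=J$, and obtain $J_{t+1}$ from $J_t$ by deleting all points that are exposed in $J_t$. We prove the following for $0\le s\le s_*$ by induction on $s$.

\emph{Claim.} Let $j\in J_t$. If, for some $s$-probe, the ball of radius $\eta_s$ around $j$ contains at most $K_s$ points of $J_t$, then $j\notin J_{t+2^s}$.

The claim implies the lemma. Indeed, the $s_*$-probe $(\{0\},x_0)$ shows that $J_t$ is empty for $t=2^{s_*}\le Q$. We let $\lev(j)$ be the first $t$ with $j\notin J_t$, and let $(W_j,x_j)$ be a probe that exposes $j$ in $J_{\lev(j)-1}=\{l:\lev(l)\ge\lev(j)\}$.

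\emph{Refining a probe.} Let $(W,x)$ be an $s$-probe with $s\ge0$, let $\dim U\le n_1$, and let $y\sim\gamma_U$. Call $y$ \emph{safe} if $(W+U,x+\delta\eta_sy)$ is an $(s-1)$-probe and every pair whose old distance exceeds $\eta_s/2$ has new distance at least $\eta_s/4$. Then $y$ is safe with probability at least $1-2\delta$.

To see this, note first that $|y|\le\sqrt{n_1/\delta}$ with probability at least $1-\delta$, which gives the first condition. Next, consider a pair with difference $B$ and $|\Pi_WBx|>\eta_s/2$, and let $v$ be the direction of $\Pi_WBx$. Its new distance is at least $\ip v{Bx}-\delta\eta_s|\ip{Bv}y|$. As $|Bv|\le1$, the inequality $|\ip{Bv}y|\le1/(4\delta)$ holds for all these pairs except with probability $4k^2\exp(-1/(32\delta^2))\le\delta$.

\emph{The case $s=0$.} Let $U$ be spanned by top eigenvectors $v_l$ of $A_l-A_j$, where $l$ ranges over the at most $K_0$ points of $J_t$ in the ball that satisfy $\|A_l-A_j\|\ge\Delta/2$. The variable $\ip{v_l}{(A_l-A_j)(x+\delta\eta_0y)}$ is normal with standard deviation at least $\delta\eta_0\Delta/2$. Its modulus is below $\delta^2\eta_0/K_0=\eta/Q$ with probability at most $2\delta/(\Delta K_0)$. So some safe $y$ avoids all these events. Points outside the ball stay at distance at least $\eta_0/4$. Hence the refined probe exposes $j$ in $J_t$.

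\emph{The inductive step.} Let $(W,x)$ be the given $s$-probe, and let $T$ be the set of points of $J_t$ within distance $\eta_s$ of $j$, so $|T|\le K_s$. Consider a point $l\in J_t$ within distance $\eta_s/2$ of $j$. Call it \emph{light} if, for some $(s-1)$-probe, the ball of radius $\eta_{s-1}=\delta^2\eta_s$ around $l$ contains at most $K_{s-1}$ points of $J_t$. Call it \emph{heavy} otherwise. We show that there are at most $K_{s-1}$ heavy points.

Let $\dim U\le n_1$ and let $y$ be safe. Consider either of the $(s-1)$-probes $(W+U,x)$ and $(W+U,x+\delta\eta_sy)$. The ball of radius $\eta_{s-1}$ around a heavy point $l$ contains more than $K_{s-1}$ points of $J_t$. All of them have old distance at most $\eta_s/2$ from $l$, so they lie in $T$. Therefore a maximal set of heavy points at mutual distance greater than $2\eta_{s-1}$ has at most $K_s/K_{s-1}$ members. It follows that the heavy points split into at most $K_s/K_{s-1}$ classes of diameter at most $4\eta_{s-1}$.

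Intersect the partitions obtained from the two probes. This gives at most $(K_s/K_{s-1})^2=\delta^{-p_s}$ classes, and within each of them
\begin{align*}
|\Pi_U(A_l-A_{l'})y|\le\frac{8\eta_{s-1}}{\delta\eta_s}=8\delta.
\end{align*}
Thus Lemma \ref{lem:count} applies to the heavy points of each of the two separated families. The number of heavy points is at most $2\delta^{-75p_s^2}\le K_{s-1}$.

By the inductive hypothesis, no light point belongs to $J_{t'}$, where $t'=t+2^{s-1}$. If $j\notin J_{t'}$, we are done. Otherwise, regard $(W,x)$ as an $(s-1)$-probe. Every point of $J_{t'}$ within distance $\eta_{s-1}$ of $j$ is heavy, so there are at most $K_{s-1}$ of them. A second use of the inductive hypothesis gives $j\notin J_{t'+2^{s-1}}=J_{t+2^s}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transform}]
We have $F(0)=0$, so let $u\ne0$ and $v=u/|u|$. Put $\Phi(t)=(P_G-P_{G'})\{x:\ip vx\le t\}$. Then $|\Phi|\le\Hs(P_G,P_{G'})$.

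For $t\ge2$, let $h(\mu,\Sigma)$ be the mass that $\cN(\mu,\Sigma)$ gives to $\{x:\ip vx>t\}$. It depends only on $m=\ip v\mu$ and $s=\ip v{\Sigma v}$, which are $1$-Lipschitz on $\Theta$. Let $z=(t-m)/\sqrt s$, so that $z\ge t-1\ge1$ and $z\ge1/\sqrt s$. With $\varphi$ the standard normal density, each of
\begin{align*}
h,\qquad\partial_mh=\varphi(z)/\sqrt s,\qquad\partial_sh=z\varphi(z)/(2s)
\end{align*}
is at most $z^3\varphi(z)\le Ce^{-t^2/3}$. Lemma \ref{lem:block} with $r=1$ gives $|\Phi(t)|\le CkDe^{-t^2/3}$. The same argument applies for $t\le-2$.

Integration by parts gives $F(u)=-\omega|u|\int e^{\omega|u|t}\Phi(t)\,dt$. Since $|u||t|/\sqrt2\le0.3t^2+5|u|^2/12$,
\begin{align*}
|F(u)|\le|u|e^{5|u|^2/12}\Bigl(2be^{0.3b^2}\Hs(P_G,P_{G'})+CkD\int_b^\infty e^{-t^2/30}\,dt\Bigr)\le Ce^{0.45|u|^2}\mathcal E.\tag*{\qedhere}
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
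(a) The sum equals
\begin{align*}
\E\Bigl[F(u+g)\exp\Bigl(-\omega\ip{\mu_j}{u+g}-\frac i2\ip{u+g}{\Sigma_j(u+g)}\Bigr)\Bigr].
\end{align*}
By Lemma \ref{lem:transform}, its modulus is at most $C\mathcal E\,\E e^{0.475|u+g|^2}=C\mathcal E\,20^{(\dim W)/2}e^{9.5|u|^2}$.

(b) Let $\nu=\Pi_W(\mu-\mu_j)$ and $B=\Pi_W(\Sigma-\Sigma_j)\Pi_W$, viewed as a vector and an operator on $W$. Then $|\nu|\le2$ and $\|B\|\le1$. Put $Z=(I-iB)^{-1}$ and $\xi=\omega\nu+iBu$. Integrating in an eigenbasis of $B$ gives
\begin{align}\label{eq:gauss}
\Psi_u=\exp\Bigl(\omega\nu^\top u+\frac i2u^\top Bu+\frac12\xi^\top Z\xi-\frac12\operatorname{tr}\log(I-iB)\Bigr),
\end{align}
where the logarithm is the principal one. We have $\|Z\|\le1$, $\operatorname{Re}Z=(I+B^2)^{-1}\succeq I/2$ and $\operatorname{Re}\operatorname{tr}\log(I-iB)\ge0$. Therefore
\begin{align*}
\operatorname{Re}\xi^\top Z\xi\le|\nu|^2+2|\nu||Bu|-|Bu|^2/2\le20-|Bu|^2/4,
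\end{align*}
which proves the bound on $|\Psi_u|$. Using $Z=I+iBZ$, the exponent in \eqref{eq:gauss} simplifies to
\begin{align}\label{eq:L}
L_u=\frac i2u^\top BZu+\omega\nu^\top Zu+\frac i2\nu^\top Z\nu-\frac12\operatorname{tr}\log(I-iB).
\end{align}
The map $B\mapsto Z$ is $1$-Lipschitz in operator norm, and the trace is $(\dim W)$-Lipschitz. So $L_u$ has Lipschitz constant at most $C(1+|u|^2+\dim W)\le CR^2$.

(c) Note that $L_u(\theta_j)=0$. If $j$ has no partner, the sum has modulus $w_j=D_j$. Otherwise write $L(u)=L_u(\theta_{j'})$ and $q=w_{j'}/w_j$, and let $\nu,B,Z$ correspond to $\theta_{j'}$. The supremum equals $w_j\zeta$, where $\zeta=\sup_u|1-qe^{L(u)}|$. Since $D_j\le w_j$, we may assume that $\zeta\le c/R^2$ for a small constant $c$.

By continuity, there is a single integer $m$ such that $|L(u)+\log q-2\pi im|\le2\zeta$ on the whole ball. For unit vectors $v\in W$, formula \eqref{eq:L} then gives
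\begin{align*}
|v^\top BZv|&=|L(u_0+v)+L(u_0-v)-2L(u_0)|\le8\zeta,\\
|v^\top Z(iBu_0+\omega\nu)|&=\tfrac12|L(u_0+v)-L(u_0-v)|\le2\zeta.
\end{align*}
Taking $v$ to be a top eigenvector of $B$ in the first line shows that $\|B\|\le12\zeta$. The second line and $\|Z^{-1}\|\le\sqrt2$ show that $|iBu_0+\omega\nu|\le4\zeta$. The real part of this vector is $\nu/\sqrt2$, so $|\nu|\le6\zeta$. By the assumption on $W$, it follows that $\rho(\theta_j,\theta_{j'})\le12\zeta$.

Part (b) now gives $|L(u_0)|\le CR^2\zeta$. Taking real parts, $|\log q|\le CR^2\zeta\le1$, and hence $|q-1|\le CR^2\zeta$. Thus $D_j\le w_j(12\zeta+|q-1|)\le CR^2w_j\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Let $\gamma=\cN(0,I_m)$. For $\|A\|<1$, let $f_A$ be the density of $\cN(0,I+A)$ with respect to $\gamma$. Diagonalizing $A$ gives $\|f_A\|_{L^2(\gamma)}^2=\det(I-A^2)^{-1/2}$. The generating function of the Hermite coefficients of $f_A$ is
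\begin{align*}
\int e^{\ip zx-|z|^2/2}f_A(x)\,d\gamma(x)=e^{\ip z{Az}/2}.
\end{align*}
So only even degrees occur, and the Hermite component $f_{A,q}$ of degree $2q$ is homogeneous of degree $q$ in $A$. For $\|A\|\le1/2$ it follows that
\begin{align*}
\sum_{q\ge0}2^q\|f_{A,q}\|_{L^2(\gamma)}^2=\|f_{\sqrt2A}\|_{L^2(\gamma)}^2\le2^{m/2}.
\end{align*}
Put $r=2^{m/4-M/2}$. Every convex combination of such $f_A$ is within distance $r$ of a polynomial of degree at most $2M$ and norm at most $2^{m/4}$. These polynomials form a ball in a space of dimension at most $(3M)^m$. The number of balls of radius $r$ needed to cover it is at most
\begin{align*}
\bigl(3\cdot2^{M/2}\bigr)^{(3M)^m}\le\exp\bigl((3M)^{m+1}\bigr)<e^{k/8}.
\end{align*}

Arrange $\cA$ in $k$ pairs, so that a binary string of length $k$ selects one matrix from each pair. By the Gilbert--Varshamov bound, there are at least $e^{k/8}$ strings at mutual Hamming distance at least $k/4$. Two of the corresponding mixtures have their polynomials in the same ball. Their densities are within $4r$ in $L^2(\gamma)$, so their total variation distance is at most $2r\le2^{1-M/4}$.
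\end{proof}

\subsection{Proof of the Corollary}\label{app:cor}

If $\Sigma,\Sigma'\succeq I$, the sum of the two Kullback--Leibler divergences between $\cN(\mu,\Sigma)$ and $\cN(\mu',\Sigma')$ is at most $|\mu-\mu'|^2+\frac12\|\Sigma-\Sigma'\|_F^2$. By Pinsker's inequality,
\begin{align}\label{eq:pinsker}
\TV\bigl(\cN(\mu,\Sigma),\cN(\mu',\Sigma')\bigr)\le2\sqrt d\,\max\{|\mu-\mu'|,\|\Sigma-\Sigma'\|\}.
\end{align}
Divide the data by $(\log k)^a$. By \eqref{eq:pinsker}, the rescaled class lies in $\cG(k,\Delta,d)$ with $\Delta=\tau/(2\sqrt d(\log k)^{2a})$. Apply part (i) of the Main Theorem with $\epsilon=\Delta/(3k)$, restricting the estimator to this class. Between two uniform measures on $k$ points, some optimal coupling is a permutation. So every atom is recovered within $\Delta/3$, which by \eqref{eq:pinsker} means within $\tau/3$ in total variation. Since $\log(1/\Delta)=O(\log\log k)$, the upper bound follows.

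For the lower bound, let $m=\lceil10\sqrt{\log k/\log\log k}\rceil$ and $q=m(m-1)/2$. Identify $[-1,1]^q$ with the symmetric $m\times m$ matrices that have zero diagonal and entries in $[-1,1]$. For an absolute constant $C_2$, at least half of this cube consists of matrices of norm at most $C_2\sqrt m$ \cite[Cor.\ 4.4.8]{vershynin}. A Euclidean ball of radius $m^{3/4}$ in $\R^q$ has volume at most $(5m^{3/4}/\sqrt q)^q$. For large $k$ we can therefore find
\begin{align*}
\frac12\Bigl(\frac{2\sqrt q}{5m^{3/4}}\Bigr)^q\ge m^{m^2/20}\ge2k
\end{align*}
such matrices at mutual Frobenius distance at least $m^{3/4}$. Dividing by $2C_2\sqrt m$ gives $2k$ matrices with $\|A\|\le1/2$ and $\|A-A'\|_F\ge cm^{1/4}$.

The eigenvalues $\lambda$ of $(I+A)^{-1/2}(I+A')(I+A)^{-1/2}$ lie in $[1/3,3]$. Bounding the overlap by the Hellinger affinity gives
\begin{align*}
1-\TV\bigl(\cN(0,I+A),\cN(0,I+A')\bigr)\le\prod_\lambda\Bigl(\frac{2\sqrt\lambda}{1+\lambda}\Bigr)^{1/2}\le e^{-c\|A-A'\|_F^2}\le e^{-c\sqrt m},
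\end{align*}
which is at most $1-\tau$ for large $k$.

Apply Lemma \ref{lem:lower}, where now $M\ge\exp(c\sqrt{\log k\log\log k})\ge m$. Double the covariances and append $d-m$ independent standard normal coordinates. The two resulting mixtures belong to the class and are within $2^{1-M/4}$ in total variation. The first has a component at distance at least $\tau$ from every component of the second, so no output is correct for both. Hence $n2^{1-M/4}\ge1/3$. \qed

\end{document}
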